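# On the Algebraic Degree of the Volumetric Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volumetric path of a linear optimization problem lies on an algebraic curve, and volumetric centers are algebraic over the data. We determine their degrees for generic data with $m$ inequalities in $n$ variables. The degree of the minimizer of the volumetric barrier over a $d$-dimensional affine subspace is an explicit positive combination of Schubert's characteristic numbers of quadrics, with the center of a simplex as the only exception. The case $d=n-1$ gives the degree of the curve. In the plane it is $3m-5$, against $m-1$ for the central path. For generic constraints and an optimal face of positive dimension with more than $n$ inactive constraints, we show that the limit of the path has strictly larger degree than the volumetric center of the optimal level set. The limit is then not even a rational function of that center and the data.

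## 1 Introduction

Consider a polyhedron $P=\{x\in\mathbb R^n: Ax\ge b\}$ with nonempty interior, where $A$ has $m>n$ rows $a_i^T$ and rank $n$. Put
$$k=m-n,\qquad s_i(x)=a_i^Tx-b_i,\qquad H(x)=\sum_{i=1}^m \frac{a_ia_i^T}{s_i(x)^2}.$$
The volumetric barrier is $V(x)=\log\det H(x)$. Its Hessian is positive definite in the interior of $P$ [10]. When $P$ is bounded, the minimizers $x(\mu)$ of $c^Tx+\mu V(x)$, $\mu>0$, form the volumetric path. Mut and Terlaky [6] prove that $x(\mu)$ minimizes $V$ over its level set. They also give a pentagon for which the limit of the path is not the volumetric center of the optimal level set.

Since $\nabla V$ is rational, all these points are algebraic over the data. We ask what their degrees are.

For the logarithmic barrier the answer is known. The analytic center of a generic $d$-dimensional slice has degree $\binom{m-1}{d}$, and all its conjugates are real [2, 11]. In [2] De Loera, Sturmfels and Vinzant show that the central path of a generic problem lies on a curve of degree $\binom{m-1}{n-1}$. Semidefinite and quadratic problems are treated in [4], and Pavlov and Telen [7] study the universal barrier. The hypersurface $\det H=0$ appears, for $b=0$, in [8]. We know of no degree computation for the volumetric barrier.

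To state the answer, let $\varphi_j(k)$ be the number of nonsingular symmetric $k\times k$ matrices, up to scale, that lie in a general $(j+1)$-dimensional linear space and whose inverses satisfy $j$ general linear equations. Put $\varphi_j(k)=0$ for $j\ge\binom{k+1}{2}$. These are Schubert's characteristic numbers of quadrics. They are also the maximum likelihood degrees of generic linear concentration models [9], and explicit formulas are given in [5], where they are denoted $\phi(k,j+1)$. For instance, $\varphi_j(k)=(k-1)^j$ for $j\le2$. Define
$$\delta(d,n,m)=\sum_{i=0}^{d}2^i\binom{m-1-i}{d-i}\sum_{j=0}^{i}\binom ij\varphi_j(m-n). \tag{1}$$

For generic data, we prove that the volumetric center of a $d$-dimensional slice has degree $\delta(d,n,m)$ unless $(d,m)=(n,n+1)$ (Theorem 3.3). We also prove that the path lies on a curve of degree $\delta(n-1,n,m)$ (Theorem 4.1). Theorem 4.2 applies these results to the limit of the path.

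Counting critical points by Chern classes of logarithmic forms is a standard method [1]. Two further arguments are needed here. First, the hypersurface $\det H=0$ is singular in general, and we deal with this by working on the graph of matrix inversion, as in [5]. Second, a count of critical points only bounds the degree from above, so we must prove that the critical points are all conjugate.

## 2 Properties of the critical equations

Let $1\le d\le n$ and $L=\{x:Ex=f\}$, where $E$ has $n-d$ independent rows. For $d=n$, $L$ is the whole space. Let $K$ be the field generated over $\mathbb Q$ by the entries of the data $(A,b,E,f)$.

**Definition 2.1.**

1. *The data are generic if their entries are algebraically independent over $\mathbb Q$.*
2. *If $L\cap\operatorname{int}P$ is nonempty and bounded, its volumetric center $x_L$ is the minimizer of $V$ over this set. The degree of $x_L$ is $[K(x_L):K]$.*
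3. *A critical point is a complex point of $L$ at which all $s_i$ and $\det H$ are nonzero and $\nabla V$ lies in the row space of $E$. It is nondegenerate if the Hessian of $V|_L$ is nonsingular there.*

Almost all real data are generic. The automorphisms of $\mathbb C$ act transitively on generic complex data. Hence a property that is invariant under these automorphisms and holds on a nonempty Zariski open set holds for all generic data.

For $U\in\mathbb C^{m\times n}$ with rows $u_i^T$ and $\det U^TU\neq0$, let
$$\sigma_i(U)=u_i^T(U^TU)^{-1}u_i,\qquad \Psi(U)=\sum_{i=1}^m\sigma_i(U)\,u_i .$$
Differentiation gives
$$\nabla V(x)=-2\Psi(U),\qquad\text{where } u_i=a_i/s_i(x). \tag{2}$$

**Proposition 2.2.** *The variety $\mathcal Z=\{U:\det U^TU\ne0,\ \Psi(U)=0\}$ has pure codimension $n$. It is irreducible if $m\ge n+2$.*

*Proof.* We solve the equation for the last row of $U$, and show that its solutions can be joined by varying the other rows.

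**1. Reduction to quadratic equations.** The sum $\sum_{j\ne i}u_ju_j^T$ has determinant $(1-\sigma_i)\det U^TU$. Since $\sum\sigma_i=n<m$, the open sets $\mathcal Z_i=\mathcal Z\cap\{\sigma_i\ne1\}$ cover $\mathcal Z$. They all contain the matrix with rows $e_1,\dots,e_n,-\sum e_j,0,\dots,0$. By symmetry it suffices to treat $\mathcal Z_m$.

Let $\mathcal B$ be the set of $(m-1)\times n$ matrices $U_0$ with $H_0=U_0^TU_0$ nonsingular, and let $N=(m-1)n=\dim\mathcal B$. Take $U_0$ to be the first $m-1$ rows of $U$, and write
$$u_m=H_0y,\qquad z=U_0y,\qquad \tau=1+z^Tz,\qquad \sigma^0=\sigma(U_0).$$
Then $\det U^TU=\tau\det H_0$ and $(U^TU)^{-1}=H_0^{-1}-yy^T/\tau$. Thus $\sigma_i=\sigma_i^0-z_i^2/\tau$ for $i<m$, and $\sigma_m=(\tau-1)/\tau$. Homogenizing with a variable $t$, we identify $\mathcal Z_m$ with the part $t\tau\ne0$ of the solution set of
$$U_0^T\big(t\tau\sigma^0-z\circ z+(\tau-t)z\big)=0,\qquad z^Tz=t(\tau-t) \tag{3}$$
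in $\mathcal B\times\mathbb P^{n+1}$. Here $\circ$ is the entrywise product, and the coordinates on $\mathbb P^{n+1}$ are $[y:\tau:t]$.

The point $o=[0:1:0]$ is a simple solution for every $U_0$, because the linear parts of (3) at $o$ are $H_0y+tU_0^T\sigma^0$ and $t$. So $\mathcal B\times\{o\}$ is open and closed in the solution set. Let $\mathcal Y$ be its complement. The projection $\mathcal Y\to\mathcal B$ is proper, and every component of $\mathcal Y$ has dimension at least $N$.

**2. A family of finite fibers.** Suppose that $m\ge n+2$. For $\kappa_1^2+\kappa_2^2=1$, let $U_0(\kappa)$ have rows $\kappa_1e_1,e_2,\dots,e_n,\kappa_2e_1,0,\dots,0$. Put $\gamma=\kappa_1^3+\kappa_2^3$, which takes every complex value. Then $H_0=I$, and (3) becomes
$$\begin{gathered}\gamma(t\tau-y_1^2)+(\tau-t)y_1=0,\\ (\tau-y_i)(t+y_i)=0\quad(2\le i\le n),\qquad y^Ty=t(\tau-t).\end{gathered} \tag{4}$$
Choose $J\subseteq\{2,\dots,n\}$. Set $y_i=\tau$ for $i\in J$ and $y_i=-t$ for the other $i\ge2$. With $j=|J|$ and $l=n-j\ge1$, the last equation defines the conic
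$$\mathcal C_J:\quad y_1^2+j\tau^2-t\tau+lt^2=0 .$$
It is smooth since $4jl\ne1$. The first equation of (4) contains the term $\tau y_1$, so it does not vanish identically on $\mathcal C_J$. Therefore (4) has finitely many solutions for every $\gamma$.

Over $U_*=U_0(1,0)$ we have $\gamma=1$, and the first equation factors like the others. If $j'$ of the $n$ coordinates $y_i$ equal $\tau$ and the rest equal $-t$, then
$$j'\tau^2-t\tau+(n+1-j')t^2=0.$$
For $j'=0$ this gives $o$ and one point with $\tau=(n+1)t$. For $j'\geq1$ it gives two nonreal values of $\tau/t$. We obtain $2^{n+1}$ distinct solutions, so all of them are simple by Bézout's theorem.

If $m=n+1$, the identity $\Psi(UG)=G^T\Psi(U)$ for invertible $G$ reduces every $U_0$ to $I$. This gives (4) with $\gamma=1$. All fibers of $\mathcal Z_m\to\mathcal B$ are then finite, and the proposition follows in this case. From now on $m\ge n+2$.

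**3. Every component of $\mathcal Y$ maps onto $\mathcal B$.** Suppose that a component $\mathcal Y'$ does not. Its nonempty fibers then have positive dimension, so they meet $\mathcal I=\mathcal Y\cap\{t=0\}$. It follows that $\dim(\mathcal Y'\cap\mathcal I)\ge N-1$. The set $\mathcal I$ is given by
$$y\ne0,\qquad z^Tz=0,\qquad U_0^T(\tau z-z\circ z)=0 .$$
For $n=1$ it is empty, since $z^Tz=H_0y^2$. So assume $n\ge2$.

Complete $y$ to a basis of $\mathbb C^n$. In this basis the first column of $U_0$ is $z$. The equations say that $z$ belongs to
$$\Theta=\Big\{z\in\mathbb C^{m-1}\setminus\{0\}:\ \sum z_i^2=\sum z_i^3=0\Big\},$$
and that the other $n-1$ columns are orthogonal to $\tau z-z\circ z$. On $\Theta$ the vectors $z$ and $z\circ z$ are independent. Otherwise all nonzero entries of $z$ would be equal, and $\sum z_i^2$ would be nonzero.

Hence $\Theta$ is smooth of dimension $m-3$, and $\tau z-z\circ z\ne0$. The triples $(U_0,y,\tau)$ thus form an open subset of a bundle over $\Theta$ with irreducible fibers of dimension $n+1+(n-1)(m-2)$. Dividing by scalars, we see that $\mathcal I$ has pure dimension $N-1$, with at most one component for each component of $\Theta$. In particular, $\mathcal Y'$ contains a component of $\mathcal I$.

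For $m\ge5$, $\Theta$ is the cone over a smooth complete intersection of positive dimension, so it is irreducible. For $m=4$, Newton's identities show that $z\in\Theta$ is unique up to scaling and permutation. In both cases, permutations of the rows of $U_0$ act transitively on the components of $\mathcal I$.

For $\gamma=\sqrt{-1}$, system (4) has the solution $t=0$, $\tau=1$, $y=(1/\gamma,1,0,\dots,0)$. So every component of $\mathcal I$ contains a point lying in a finite fiber of $\mathcal Y$. This contradicts the choice of $\mathcal Y'$.

**4. The points over $U_*$ lie on one component.** By steps 2 and 3, every component of $\mathcal Y$ contains a point over $U_*$, and each such point lies on only one component. So this step will complete the proof.

Fix $J$, and let $g_J:\mathcal C_J\to\mathbb P^1$ be given by
$$g_J=\frac{(\tau-t)y_1}{y_1^2-t\tau}.$$
The curve
$$\{(\kappa,q):\ \kappa_1^2+\kappa_2^2=1,\ q\in\mathcal C_J,\ \kappa_1^3+\kappa_2^3=g_J(q)\} \tag{5}$$
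parametrizes solutions of (3). It passes through all points of $\mathcal Y$ over $U_*$ that lie on $\mathcal C_J$, since the numerator of $g_J$ is nonzero at these points. We claim that it is irreducible.

The curve (5) is the fiber product of two finite covers of the affine $\gamma$-line by irreducible curves. Such a product is irreducible if the covers have no common critical value. Indeed, the intersection of their Galois closures is then unramified over $\mathbb C$, and hence trivial.

The first cover is critical where $\kappa_1\kappa_2(\kappa_1-\kappa_2)=0$, with critical values $\pm1$ and $\pm1/\sqrt2$. It suffices to show that $g_J$ has no real critical value $\gamma$ with $|\gamma|\ge1/\sqrt2$. Set $t=1$.

If $j=0$, then $g_J=-y_1(y_1^2+n-1)/n$, whose finite critical values lie on the imaginary axis.

If $j\ge1$, put $w=j\tau^2+l$, so that $y_1^2-\tau=-w$ on $\mathcal C_J$. Consider the quartic
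$$F(\tau)=\gamma^2w^2+(\tau-1)^2(w-\tau).$$
Both $w$ and $w-\tau$ are positive on $\mathbb R$, and therefore so is $F$. Each root of $F$ gives the point $y_1=-\gamma w/(\tau-1)$ of $g_J^{-1}(\gamma)$. Since $\deg g_J\le4$, it remains to show that $F$ has no multiple root.

If it had one, then $F=G^2$ for a real quadratic $G$, and
$$(G-\gamma w)(G+\gamma w)=(\tau-1)^2(w-\tau).$$
The two factors on the left would be $\lambda(\tau-1)^2$ and $\lambda^{-1}(w-\tau)$, in some order, with $\lambda$ real. Their difference $\pm2\gamma w$ has no linear term, so $\lambda^2=1/2$. Comparing constant terms gives $2|\gamma|l=\sqrt2\,(l-\tfrac12)$. Hence $|\gamma|<1/\sqrt2$, a contradiction. This proves the claim.

Each point of $\mathcal Y$ over $U_*$ determines a set $\{i:y_i=\tau\}$, and every subset of $\{1,\dots,n\}$ occurs. We have shown that two points lie on the same component if their sets agree outside the index $1$. Splitting the row $e_i$ in place of $e_1$ gives the same conclusion for any index $i$. Hence all these points lie on one component. □

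**Proposition 2.3.** *Suppose that $(d,m)\ne(n,n+1)$. For generic data, the critical points are finite in number, nondegenerate, and conjugate over $K$.*

*Proof.* Let $\mathcal X$ be the variety of complex tuples $(A,b,E,f,x)$ with $x$ critical. Using (2) and the coordinates $(U,E,s,x)$, we have
$$\mathcal X\cong\mathcal X_0\times(\mathbb C^*)^m\times\mathbb C^n,\qquad \mathcal X_0=\{(U,E):\Psi(U)\in\text{row space of }E\}.$$
For $d=n$, $\mathcal X_0=\mathcal Z$ is irreducible by Proposition 2.2.

For $d<n$, $\mathcal X_0$ is locally defined by $d$ equations. Its part over $\mathcal Z$ has codimension $n>d$, so this part contains no component. On the remaining part, $E$ is the product of an invertible matrix and a matrix of full row rank with first row $\Psi(U)^T$. That part is therefore the image of an irreducible variety. So $\mathcal X$ is irreducible in both cases.

A real volumetric center is a nondegenerate critical point, and near it the projection from $\mathcal X$ to the space of data is a local isomorphism. Thus the projection is dominant and generically finite. The degenerate points form a proper closed subset of $\mathcal X$, which cannot dominate. Finally, $\mathcal X$ is irreducible and defined over $\mathbb Q$, so its generic fiber is a single Galois orbit. □

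## 3 The degree of the volumetric center

We now count the critical points. Let $B$ be a $k\times m$ matrix, with columns $\beta_i$, whose kernel is the column space of $A$. Put
$$S=\operatorname{diag}(s_1,\dots,s_m),\qquad Q=BS^2B^T .$$
Complementary maximal minors of $A$ and $B$ agree up to sign and a common factor. The Cauchy–Binet formula therefore gives
$$V=\log\det Q-\sum_{i=1}^m\log s_i^2+\text{const}. \tag{6}$$

Take homogeneous coordinates $\xi=(\xi_0,\xi')$ on the projective closure $\mathbb P^d$ of $L$, with $s_0=\xi_0$ vanishing at infinity. The slacks become linear forms $s=R\xi'+r\xi_0$, where $BR=0$.

The triples $(B,R,r)$ with $B,R$ of full rank and $BR=0$ form a smooth irreducible variety. Every such triple comes from some data: extend $R$ to a basis $A$ of $\ker B$, let $b=-r$, and take for $L$ a coordinate subspace. We may therefore work with a general triple. In particular, any $k$ columns of $B$ are independent, and so are any $d+1$ of the forms $s_0,\dots,s_m$.

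Let $W$ be the space of complex symmetric $k\times k$ matrices. The next proposition controls the points where $Q$ is singular.

**Proposition 3.1.** *For generic data, let $\xi\neq0$ and $I=\{i\in\{0,\dots,m\}:s_i(\xi)=0\}$. Let $\Lambda_I\subseteq\mathbb C^{d+1}$ be the subspace on which $s_i=0$ for all $i\in I$. If $Y\in W\setminus\{0\}$ and $Q(\xi)Y=0$, then the restriction of $\operatorname{tr}(YQ)$ to $\Lambda_I$ has nonzero differential at $\xi$.*

*Proof.* The conormal space at $X\in W$ to the manifold of symmetric matrices of the same rank is $\{Y:XY=0\}$. So we must show that $Q|_{\Lambda_I}$ is transversal to these manifolds at the points where exactly the forms indexed by $I$ vanish. By the parametric transversality theorem, which here is generic smoothness, it suffices to show that $Q$ is a submersion when $(B,R,r)$ varies together with $\xi$.

If $0\notin I$, we can vary $B$ arbitrarily while keeping $s$ fixed, by adjusting $R$ and $r$. If $0\in I$, then $s=R\xi'\ne0$ and $Bs=0$. In that case we can make any variation $\dot B$ with $\dot Bs=0$ while keeping $s$ fixed. In both cases the tuples $(B,R,r,\xi)$ form a smooth variety.

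Suppose that $Y\in W$ annihilates all the resulting variations of $Q$, so that $\operatorname{tr}(YBS^2\dot B^T)=0$. In the first case $YBS^2=0$. In the second case $YBS^2=vs^T$ for some vector $v$, that is, $s_iY\beta_i=v$ whenever $s_i\ne0$. Summing over these $i$ and using $Bs=0$ gives $v=0$.

Thus in both cases $Y\beta_i=0$ whenever $s_i\neq0$. There are at least $m-d\ge k$ such columns, and they span $\mathbb C^k$. Hence $Y=0$. □

Let $D=\{s_0s_1\cdots s_m=0\}\subset\mathbb P^d$, and let $\Omega=\Omega^1_{\mathbb P^d}(\log D)$ be the rank $d$ bundle of forms with logarithmic poles on $D$. If $h$ is the hyperplane class, its total Chern class is [1]
$$c(\Omega)=\frac{(1-h)^{d+1}}{(1-h)^{m+1}},\qquad\text{so}\qquad c_{d-i}(\Omega)=\binom{m-1-i}{d-i}h^{d-i}. \tag{7}$$
With all differentials taken in $\xi$, define
$$\omega(\xi,Y)=k\,\mathrm d\operatorname{tr}(YQ)+\operatorname{tr}(YQ)\Big(2n\frac{\mathrm ds_0}{s_0}-2\sum_{i=1}^m\frac{\mathrm ds_i}{s_i}\Big). \tag{8}$$
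This form annihilates the Euler vector field, because $2k+2n-2m=0$. It is therefore a section of $\Omega\otimes\mathcal O(2,1)$ on $\mathbb P^d\times\mathbb P(W)$. By (6), $\omega=k\,\mathrm dV$ when $Y=Q(\xi)^{-1}$.

**Proposition 3.2.** *For generic data, suppose that $Y\ne0$, that $Q(\xi)Y$ is a scalar matrix, and that $\omega(\xi,Y)=0$. Then $[\xi]$ is a critical point and $[Y]=[Q(\xi)^{-1}]$.*

*Proof.* Suppose that $Q(\xi)$ is singular. Then $Q(\xi)Y=0$, and the second term of (8) vanishes in the fiber of $\Omega$. A regular form vanishes in this fiber exactly when it vanishes on the tangent space of $\mathbb P(\Lambda_I)$. Since $\operatorname{tr}(YQ(\xi))=0$, the differential of $\operatorname{tr}(YQ)$ would then vanish on $\Lambda_I$. This contradicts Proposition 3.1.

So $Q(\xi)$ is nonsingular, and we may take $Y=Q(\xi)^{-1}$. If $[\xi]$ lay on $D$, then $\omega$ would have a nonzero residue there, namely $2nk$ or $-2k$. Hence $[\xi]\notin D$ and $\mathrm dV=0$. □

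**Theorem 3.3.** *Let $1\le d\le n<m$ with $(d,m)\ne(n,n+1)$, and let $L\cap\operatorname{int}P$ be nonempty and bounded. The degree of $x_L$ is at most $\delta(d,n,m)$. For generic data it equals $\delta(d,n,m)$, and exactly $\binom{m-1}{d}$ of the conjugates of $x_L$ are real.*

*Proof.* Assume first that the data are generic. By Proposition 2.3, the degree is the number of critical points.

Let $W'=\operatorname{Sym}^2\mathbb C^{d+1}$ and define
$$\iota:\mathbb P^d\times\mathbb P(W)\to\mathbb P(W\oplus W')\times\mathbb P(W),\qquad ([\xi],[Y])\mapsto([Q(\xi):\xi\xi^T],[Y]).$$
The summand $W'$ makes $\iota$ well defined where $Q(\xi)=0$. Let $\Gamma$ be the closure of the graph of $[X:X']\mapsto[X^{-1}]$. It has codimension $\nu=\dim W-1$, and $XY$ is a scalar matrix at each of its points.

For $j\le\nu$, a general $\mathbb P^j$ in $\mathbb P(W\oplus W')$ projects isomorphically onto a general $\mathbb P^j$ in $\mathbb P(W)$. If $\zeta,\eta$ are the two hyperplane classes, the definition of $\varphi_j$ therefore gives
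$$[\Gamma]=\sum_{j=0}^{\nu}\varphi_j(k)\,\zeta^j\eta^{\nu-j}.$$
Also $\iota^*\zeta=2h$.

By Proposition 3.2, the zeros of $\omega$ on $\iota^{-1}(\Gamma)$ correspond bijectively to the critical points. Near each of them, $\iota^{-1}(\Gamma)$ is cut out transversally and is the graph of $[\xi]\mapsto[Q(\xi)^{-1}]$. On this graph $\omega$ is a nonzero multiple of $\mathrm dV$, so the zero is simple by Proposition 2.3. The number of critical points is thus the intersection number [3, Chapters 8 and 14]
$$\int\iota^*[\Gamma]\cdot c_d\big(\Omega\otimes\mathcal O(2,1)\big)=\int\sum_j\varphi_j(k)(2h)^j\eta^{\nu-j}\sum_{i=0}^dc_{d-i}(\Omega)(2h+\eta)^i .$$
Substituting (7) and extracting the coefficient of $h^d\eta^\nu$ gives (1).

Next we count the real critical points. Changing the signs of constraints does not change $V$. So $V$ is a strictly convex barrier on every cell that the hyperplanes $s_i=0$ cut out of $L$, and each bounded cell contains exactly one critical point. In an unbounded cell with recession direction $v$, formula (2) gives
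$$v^T\nabla V=-2\sum_i\sigma_i\,\frac{a_i^Tv}{s_i}<0,$$
so there is none. A generic arrangement of $m$ hyperplanes in $\mathbb R^d$ has $\binom{m-1}{d}$ bounded cells.

Finally, for arbitrary data the conjugates of $x_L$ are nondegenerate critical points. They persist under a small generic perturbation of the data, so there are at most $\delta(d,n,m)$ of them. □

The excluded case is a true exception. By affine invariance the volumetric center of a simplex is its centroid, which has degree one. The term $i=0$ of (1) is the degree of the analytic center, so the other terms count precisely the nonreal conjugates.

**Corollary 3.4.** *If $d<n$, $m\ge n+2$ and the data are generic, then $x_L$ cannot be expressed by radicals over $K$.*

*Proof.* By a classical theorem of Kronecker, an irreducible solvable polynomial of odd prime degree over a subfield of $\mathbb R$ has either exactly one real root or only real roots. We have $\delta(1,2,4)=7$ and $\delta(2,3,4)=11$, each with three real conjugates. So the generic centers for these two triples are not expressible by radicals.

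Each of the following operations keeps the old center as a block of coordinates of the new one.

- Appending the constraint $0\ge-1$ adds $(0,0,1)$ to $(d,n,m)$.
- Taking the product with a half-line, and fixing the new coordinate at $1$, adds $(0,1,1)$.
- Taking the product with a rational $e$-dimensional simplex adds $(e,e,e+1)$.

Every triple with $d<n$ and $m\ge n+2$ is reached in this way from one of the two above. So for every such triple there are data whose center is not expressible by radicals.

The projection from $\mathcal X$ is étale at this center. Its Galois group is therefore a quotient of a decomposition subgroup of the generic Galois group. Hence the generic group is not solvable. □

## 4 The degree of the volumetric path and of its limit

In this section $P$ is bounded and $n\ge2$. The volumetric path is a nonconstant, analytic, semialgebraic arc. Its Zariski closure $\mathcal V\subset\mathbb P^n$ is therefore an irreducible curve.

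For generic $(A,b)$, at most $n$ slacks vanish at any point. So $Q$ is positive definite on all of $P$, including the boundary.

**Theorem 4.1.** *If the entries of $(A,b,c)$ are algebraically independent over $\mathbb Q$, then $\deg\mathcal V=\delta(n-1,n,m)$.*

*Proof.* We first show that $\mathcal V$ is defined over $K_0=\mathbb Q(A,b,c)$. The path converges to the unique optimal vertex $v\in K_0^n$. Near $v$, use the active slacks, say $s_1,\dots,s_n$, as coordinates. Then $c^Tx=c^Tv+\sum\lambda_is_i$ with all $\lambda_i>0$. By (6),
$$V=G-\sum_{i\le n}\log s_i^2$$
with $G$ holomorphic near $v$. The functions
$$\theta_i=-\Big(\frac{\partial V}{\partial s_i}\Big)^{-1}=\frac{s_i}{2-s_i\,\partial G/\partial s_i}$$
are also local coordinates at $v$. The condition $\nabla V\in\mathbb Cc$ places $\theta$ on the line spanned by $(1/\lambda_1,\dots,1/\lambda_n)$.

Hence only one irreducible curve through $v$ satisfies this condition at its general point. Every conjugate of $\mathcal V$ over $K_0$ is such a curve, so it equals $\mathcal V$.

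Choose a value $\alpha$ of the objective on the path that is transcendental over $K_0$, and let $L=\{x:c^Tx=\alpha\}$. The path meets $L$ at $x_L$ [6, Proposition 2.3]. So $\mathcal V$ contains all conjugates of $x_L$, that is, all $\delta(n-1,n,m)$ critical points on $L$.

These intersections are transversal. Indeed, a Zariski tangent vector $\dot x$ of $\mathcal V$ satisfies $\nabla^2V\,\dot x\in\mathbb Cc$. If also $c^T\dot x=0$, then $\dot x=0$ by nondegeneracy.

It remains to show that every point $p$ of $\mathcal V$ on the projective closure $\overline L$ is critical. Formula (8) also defines a form $\tilde\omega$ on $\mathbb P^n\times\mathbb P(W)$, which restricts to $\omega$ on $\overline L$. Take general points $p_j\to p$ of $\mathcal V$ such that $[Q(p_j)^{-1}]$ converges to some $[Y]$. Then $Q(p)Y$ is scalar.

Let $\ell$ be the linear form with $\ell/s_0=c^Tx-\alpha$, and work in an affine chart around $p$. At $(p_j,[Q(p_j)^{-1}])$, the form $\tilde\omega$ is a multiple of $\mathrm dV$, and hence of
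$$\mathrm d\ell-\ell\,\frac{\mathrm ds_0}{s_0}.$$
This logarithmic form has the value $\mathrm d\ell$ at $p$. That value is nonzero, because $\ell,s_0,\dots,s_m$ are in general position. In the limit, $\tilde\omega(p,Y)$ is therefore a multiple of $\mathrm d\ell$, so $\omega(p,Y)=0$. By Proposition 3.2, $p$ is critical. Bézout's theorem now gives the degree. □

We turn to objectives for which the optimal level set is a face $\Phi$ of dimension $d$, where $1\le d\le n-1$. Let $I$ now index the constraints that are inactive in the relative interior of $\Phi$. Following [6], the volumetric center $\bar x$ of $\Phi$ minimizes
$$\log\det\sum_{i\in I}\frac{a_ia_i^T}{s_i^2}$$
over this relative interior. Let $x^*=\lim_{\mu\to0}x(\mu)$.

**Theorem 4.2.** *Let the entries of $(A,b)$ be algebraically independent over $\mathbb Q$, and put $K=\mathbb Q(A,b)$. Let $c$ be any vector whose optimal set is $\Phi$, and suppose that $|I|=k+d>n$. Then*
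$$[K(x^*):K]=\delta(d,d,k+d)\ >\ \delta(d,n,k+d)=[K(\bar x):K].$$
*In particular, the coordinates of $x^*$ do not all lie in $K(\bar x)$.*

*Proof.* The degree of $\bar x$ is given by Theorem 3.3, applied to the inactive inequalities with $L$ defined by the active ones.

To locate $x^*$, put
$$G=\log\det Q-\sum_{i\in I}\log s_i^2 .$$
This is a continuous function from $P$ to $\mathbb R\cup\{+\infty\}$. Let $y$ lie in the relative interior of $\Phi$. The point $x(\mu)+y-x^*$ is strictly feasible for small $\mu$. It has the same objective value as $x(\mu)$, and the same slacks outside $I$. By (6), $G(x(\mu))\le G(x(\mu)+y-x^*)$. Letting $\mu\to0$ shows that $x^*$ minimizes $G$ on $\Phi$.

On the affine hull of $\Phi$, use the coordinates $\xi'=(x_1,\dots,x_d)$ and write $s_I=R_I\xi'+r_I$. There $Q=B_IS_I^2B_I^T$. We have $B_IR_I=0$, so by counting dimensions $\ker B_I$ is the column space of $R_I$. By (6) again, $G|_\Phi$ is, up to a constant, the volumetric barrier of the $d$-dimensional polytope $\{\xi':R_I\xi'+r_I\ge0\}$.

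Let $K_1$ be the field generated by the coefficients of the active constraints. The active slacks and $\xi'$ form affine coordinates over $K_1$. Rewriting the inactive constraints in these coordinates is an invertible $K_1$-linear substitution in their coefficients. Hence $(R_I,r_I)$ is generic, and $K$ is purely transcendental over $\mathbb Q(R_I,r_I)$. Such an extension does not change degrees. Since $k>n-d\ge1$, Theorem 3.3 gives $[K(x^*):K]=\delta(d,d,k+d)$.

To compare the two degrees, we show that $\varphi_j(k)$ is nondecreasing in $k$. Embed a general linear space of symmetric matrices by $X\mapsto\operatorname{diag}(X,\lambda(X))$, where $\lambda$ is a general linear form. Impose the $j$ equations on the upper block of the inverse. This gives $\varphi_j(k)$ isolated solutions of size $k+1$, and they persist under a general perturbation.

The sums (1) for the two degrees have the same coefficients. They involve $\varphi_j(k)$ and $\varphi_j(k-n+d)$ respectively, so every term of their difference is nonnegative. The terms with $i=1$ contribute $2(n-d)\binom{k+d-2}{d-1}>0$. □

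**Example 4.3.** For generic data, Theorem 4.1 and [2] give the following degrees of curves.

| | central path | volumetric path |
|---|---|---|
| $n=2$ | $m-1$ | $3m-5$ |
| $n=3$ | $(m-1)(m-2)/2$ | $(13m^2-71m+98)/2$ |
| $m=n+1$ | $n$ | $2^{n+1}-n-2$ |

The counterexample in [6] is a pentagon with an optimal edge. For a generic pentagon with an optimal edge, the limit of the volumetric path has degree $\delta(1,1,4)=9$. The volumetric center of the edge has degree $\delta(1,2,4)=7$.

## 5 Conclusion

For generic data, formula (1) gives the degree of the curve containing the volumetric path, and the degree of every volumetric center other than that of a simplex. Already on a simplex, the degree of the curve is exponential in the dimension, while that of the central path is linear.

The formula also shows that the discrepancy found in [6] is typical. For almost all constraints, on every optimal face of positive dimension with more than $n$ inactive constraints, the limit of the path has larger degree than the volumetric center of the face. No rational formula in the data and the center can then produce the limit.

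We have not determined the full Galois groups. For nongeneric data we have obtained only an upper bound on the degree of the center.
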